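# Universal Kernels on Thin Subsets of the Sphere

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask on which compact subsets of the sphere $\mathbb S^d$ a rotation invariant kernel remains universal when some of its Schoenberg coefficients vanish. Strict positive definiteness, a condition on finite sets, implies universality on every compact set covered by countably many $m$-dimensional $C^1$ submanifolds if and only if $d\ge 2m+2$. Without smoothness, universality can fail on a set of Hausdorff dimension zero, but for nonlacunary spectra it holds below dimension $(d-1)/2$. When the approximants must respect the bound of the target on the whole sphere, we determine the critical dimension of every kernel up to a factor depending only on $d$.

**Keywords:** universal kernels, Schoenberg kernels, strict positive definiteness, Hausdorff dimension

## 1. Introduction

Let $\mathbb S^d$ be the unit sphere of $\mathbb R^{d+1}$, where $d\ge2$, and set $\lambda:=(d-1)/2$. Let $P_k$ be the ultraspherical polynomial of degree $k$ and index $\lambda$, scaled so that $P_k(1)=1$. By a theorem of Schoenberg (1942), the continuous, rotation invariant, positive semi-definite kernels on $\mathbb S^d$ are the functions

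$$K(x,y):=\sum_{k\in\mathbb Z_+}a_kP_k((x,y)),\qquad a_k\ge0,\quad \sum_{k\in\mathbb Z_+}a_k<\infty. \tag{1}$$

We call them *Schoenberg kernels*. The *spectrum* of $K$ is $\Lambda:=\{k:a_k>0\}$, and $\Lambda_0,\Lambda_1$ denote its even and odd parts. Unless stated otherwise, functions are real-valued.

For a compact set $\mathcal Z\subseteq\mathbb S^d$, let $C(\mathcal Z)$ carry the maximum norm $\|\cdot\|_{\mathcal Z}$, and let $K(\mathcal Z)$ be the closed span in $C(\mathcal Z)$ of the sections $K(\cdot,y)$, $y\in\mathcal Z$. These are the spaces studied by Micchelli et al. (2006). We say that $K$ is *universal on* $\mathcal Z$ if $K(\mathcal Z)=C(\mathcal Z)$.

The two extreme choices of $\mathcal Z$ are understood. Theorem 10 of Micchelli et al. (2006) says that $K$ is universal on the whole sphere exactly when $\Lambda=\mathbb Z_+$; see Said et al. (2026) for compact symmetric spaces. Universality on all finite sets is *strict positive definiteness*, and Chen et al. (2003) proved that it holds exactly when $\Lambda_0$ and $\Lambda_1$ are both infinite. Between these extremes, the closest result known to us is that of Steinwart and Ziegel (2021), by which a strictly positive definite Schoenberg kernel is universal on an equator.

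Thus one missing degree destroys universality on the sphere, while almost all degrees can be removed with no effect on finite sets. This suggests a question: *how large must a set of inputs be before the missing degrees are noticed?*

For smooth sets the answer is half the dimension of the sphere. Every strictly positive definite Schoenberg kernel is universal on every compact set covered by countably many $C^1$ submanifolds of dimension less than $\lambda$. On the other hand, one such kernel fails on a union of two great spheres of dimension $\lfloor d/2\rfloor$. For instance, strict positive definiteness suffices for finite unions of smooth curves in $\mathbb S^4$, but not in $\mathbb S^3$.

Our positive results give more than universality. We call $K$ *boundedly universal on* $\mathcal Z$ if for every $f\in C(\mathcal Z)$ and $\varepsilon>0$ there is a $g\in K(\mathbb S^d)$ with

$$\|f-g\|_{\mathcal Z}\le\varepsilon\quad\text{and}\quad\|g\|_{\mathbb S^d}\le\|f\|_{\mathcal Z}.$$

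For a kernel which is not universal on the sphere, we show that the critical Hausdorff dimension for this property is comparable to the proportion of dyadic intervals that meet the sparser of $\Lambda_0$ and $\Lambda_1$.

By duality, these are statements about the dimension of measures with missing harmonics. Bounds of that kind are known on the circle under arithmetic restrictions on the spectrum (Ayoush et al., 2021) and on manifolds under microlocal restrictions (Ayoush and Wojciechowski, 2022). Our hypotheses involve only the parity and the growth of the degrees.

Section 2 contains the dual formulation. We treat submanifolds in Section 3 and general sets in Section 4. The last section lists what remains open.

## 2. Null Measures of Schoenberg Kernels

We write $D(x,y):=\arccos(x,y)$ for the geodesic distance, $B(x,r)$ for the closed ball in this distance, $\omega$ for the uniform probability measure on $\mathbb S^d$ and $\dim$ for Hausdorff dimension. A measure on $\mathbb S^d$ is a finite signed Borel measure. It *vanishes on* a Borel set $E$ if $|\nu|(E)=0$. The letter $C$ denotes positive constants which may change from line to line.

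Let $\mathcal H_k$ be the space of spherical harmonics of degree $k$. We use two standard facts (Dai and Xu, 2013, Chapters 1 and 2). The *addition formula* says that $P_k((x,y))$ is a positive multiple of $\sum_jY_j(x)Y_j(y)$, where the $Y_j$ form an orthonormal basis of $\mathcal H_k$. The *mean value formula* says that the average of $Y\in\mathcal H_k$ over $\{y:D(x,y)=\theta\}$ is $P_k(\cos\theta)Y(x)$.

We call $\nu$ a *null measure* of $K$ if it annihilates $\mathcal H_k$ for every $k\in\Lambda$. The first part of the next result specializes Proposition 1 of Micchelli et al. (2006). The second is a form of the duality used by Bishop (1962) and Glicksberg (1962).

**Proposition 1** *Let $\mathcal Z\subseteq\mathbb S^d$ be compact.*

*(a) $K$ is universal on $\mathcal Z$ if and only if no nonzero null measure is supported in $\mathcal Z$.*

*(b) $K$ is boundedly universal on $\mathcal Z$ if and only if $|\nu|(\mathcal Z)\le|\nu|(\mathbb S^d\setminus\mathcal Z)$ for every null measure $\nu$.*

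*In particular, bounded universality implies universality.*

**Proof** A null measure annihilates every section of $K$. Conversely, if a measure $\nu$ on $\mathcal Z$ annihilates $K(\mathcal Z)$, then $\iint K\,d\nu\,d\nu=0$, and (1) and the addition formula show that $\nu$ is null. Part (a) follows from the Hahn–Banach theorem.

Suppose that $K$ is boundedly universal on $\mathcal Z$ and that $\nu$ is null. For $\|f\|_{\mathcal Z}\le1$, choose $g$ as in the definition. Since $\int g\,d\nu=0$, we have

$$\Big|\int_{\mathcal Z}f\,d\nu\Big|\le\varepsilon|\nu|(\mathcal Z)+|\nu|(\mathbb S^d\setminus\mathcal Z),$$

which gives the inequality in (b).

If $K$ is not boundedly universal on $\mathcal Z$, the restrictions of the unit ball of $K(\mathbb S^d)$ are not dense in the unit ball of $C(\mathcal Z)$. By separation, some measure $\eta$ on $\mathcal Z$ has norm less than $|\eta|(\mathcal Z)$ as a functional on $K(\mathbb S^d)$. A norm preserving extension of this functional is a measure $\eta'$ with $|\eta'|(\mathbb S^d)<|\eta|(\mathcal Z)$. Then $\nu:=\eta-\eta'$ is null, and

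$$|\nu|(\mathcal Z)\ge|\eta|(\mathcal Z)-|\eta'|(\mathcal Z)>|\eta'|(\mathbb S^d\setminus\mathcal Z)=|\nu|(\mathbb S^d\setminus\mathcal Z).\qquad\blacksquare$$

A measure has *parity* $p\in\{0,1\}$ if $\nu(-E)=(-1)^p\nu(E)$ for all Borel sets $E$. Every measure is the sum of its two parity parts. The part of parity $p$ agrees with $\nu$ on $\mathcal H_k$ when $k\equiv p \pmod 2$, and it annihilates the other $\mathcal H_k$. Hence both parts of a null measure are null.

Parity allows us to remove the peak of $|P_k|$ at the antipode. Fix a continuous $\chi:[0,\pi]\to[0,1]$ which equals one on $[0,\pi/3]$ and satisfies $\chi(\theta)+\chi(\pi-\theta)=1$. Set

$$W_k(\theta):=\chi(\theta)P_k(\cos\theta).$$

**Lemma 2** *If $\nu$ is a null measure of parity $p$ and $k\in\Lambda_p$, then*

$$\int W_k(D(x,y))\,d\nu(y)=0,\qquad x\in\mathbb S^d. \tag{2}$$

**Proof** The substitution $y\mapsto-y$ shows that the integral is unchanged when $\chi(\theta)$ is replaced by $\chi(\pi-\theta)$. It is therefore half of $\int P_k((x,y))\,d\nu(y)$, which is zero. ■

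We next record the estimates that we need. Let $\Omega(t)$ be the average of $\cos(tu_1)$ over the unit vectors $u\in\mathbb R^d$. It is a positive multiple of $t^{1-d/2}J_{d/2-1}(t)$, where $J_\alpha$ is the Bessel function. Theorems 7.32.2 and 8.1.1 of Szegö (1959) give

$$|W_k(\theta)|\le C(1+k\theta)^{-\lambda},\qquad|\Omega(t)|\le C(1+t)^{-\lambda}, \tag{3}$$

with $C$ depending only on $d$, and

$$\lim_{k\to\infty}W_k(t/k)=\Omega(t)\quad\text{uniformly for bounded }t\ge0. \tag{4}$$

The even trigonometric polynomial $P_k(\cos\theta)$ is bounded by one, so Bernstein's inequality for its second derivative yields

$$P_k(\cos\theta)\ge1-k^2\theta^2/2. \tag{5}$$

Finally, writing the Fourier transform of the Gaussian on $\mathbb R^d$ in polar coordinates, we obtain

$$e^{-r^2/2}=\int_0^\infty\Omega(tr)w(t)\,dt, \tag{6}$$

where $w(t)$ is a positive multiple of $t^{d-1}e^{-t^2/2}$.

## 3. Universality on Submanifolds

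On the whole sphere, $W_k$ oscillates and decays too slowly to be an approximate identity. On a submanifold of dimension less than $\lambda$, however, the decay in (3) is integrable, and a single degree is enough to localize. For $m=0$ the next result is an analogue of Wiener's lemma on the atoms of a measure (Zygmund, 1959).

**Proposition 3** *Suppose that $\Lambda_0$ and $\Lambda_1$ are infinite. Then every null measure vanishes on every embedded $C^1$ submanifold $\mathcal M\subseteq\mathbb S^d$ of dimension $m<\lambda$.*

**Proof** We may assume that the null measure $\nu$ has parity $p$. Let $\tau$ be the $m$-dimensional volume on $\mathcal M$, and let $f$ be a continuous function on $\mathcal M$ with compact support. For positive $k\in\Lambda_p$ define

$$g_k(y):=k^m\int_{\mathcal M}W_k(D(x,y))f(x)\,d\tau(x),\qquad y\in\mathbb S^d.$$

By (2) and Fubini's theorem, $\int g_k\,d\nu=0$.

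The support of $f$ is covered by finitely many bi-Lipschitz charts. Hence $\tau(B(y,r)\cap\operatorname{supp}f)\le Cr^m$ for all $y\in\mathbb S^d$ and $r>0$. Summing (3) over dyadic annuli, we get for $T\ge1$ that

$$k^m\int_{D(x,y)>T/k}|W_k(D(x,y))f(x)|\,d\tau(x)\le CT^{m-\lambda}. \tag{7}$$

The ball $B(y,1/k)$ contributes a bounded amount to $g_k(y)$, so the $g_k$ are uniformly bounded on the sphere. If $y\notin\mathcal M$, then $y$ has positive distance from $\operatorname{supp}f$, and (7) gives $g_k(y)\to0$.

If $y\in\mathcal M$, take a $C^1$ parametrization $\varphi$ of a neighborhood of $y$ in $\mathcal M$ such that $\varphi(0)=y$ and $\varphi'(0)$ is an isometry. Substitute $x=\varphi(u/k)$. Uniformly for bounded $u$, the Jacobian of $\varphi$ at $u/k$ tends to one and $kD(\varphi(u/k),y)\to|u|$. It follows from (4) and (7) that

$$g_k(y)\to\gamma f(y),\qquad\gamma:=\int_{\mathbb R^m}\Omega(|u|)\,du,$$

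where $\gamma=1$ if $m=0$. This constant is not zero, because integration of (6) over $\mathbb R^m$, justified by (3), gives

$$(2\pi)^{m/2}=\gamma\int_0^\infty t^{-m}w(t)\,dt.$$

By dominated convergence, $\int_{\mathcal M}f\,d\nu=0$. Since $f$ is arbitrary, $|\nu|(\mathcal M)=0$. ■

From dimension $\lambda$ on, distant parts of a set can cancel one another. The next example makes the cancellation exact by means of Hecke's identity.

**Proposition 4** *If $\Lambda=\{k\in\mathbb Z_+:k\not\equiv2\pmod4\}$, then there is a union of two great spheres of dimension $\lfloor d/2\rfloor$ on which $K$ is not universal.*

**Proof** If $d=2q-1$, write the points of $\mathbb R^{d+1}$ as $(x',x'')\in\mathbb R^q\times\mathbb R^q$ and define the tempered measures

$$\eta_1:=dx'\otimes\delta_0,\qquad\eta_2:=\delta_0\otimes dx''.$$

If $d=2q$, write the points as $(x',x'',t)\in\mathbb R^q\times\mathbb R^q\times\mathbb R$ and define

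$$\eta_1:=dx'\otimes\delta_0\otimes|t|^{-1/2}dt,\qquad\eta_2:=\delta_0\otimes dx''\otimes|t|^{-1/2}dt.$$

The unitary Fourier transform on $\mathbb R$ fixes $|t|^{-1/2}$. In both cases, therefore, $\eta_2$ is the unitary Fourier transform of $\eta_1$.

Regard $Y\in\mathcal H_k$ as a homogeneous harmonic polynomial. Hecke's identity says that $Y(x)e^{-|x|^2/2}$ is an eigenfunction of this transform with eigenvalue $(-i)^k$ (Stein and Weiss, 1971, Chapter IV, Theorem 3.4). Consequently,

$$\int Y(x)e^{-|x|^2/2}\,d\eta_2(x)=(-i)^k\int Y(x)e^{-|x|^2/2}\,d\eta_1(x). \tag{8}$$

Let $\mathcal S_1$ and $\mathcal S_2$ be the great spheres given by $x''=0$ and $x'=0$, respectively. Both have dimension $\lfloor d/2\rfloor$. Let $\nu_j$ be the surface measure of $\mathcal S_j$, multiplied by the integrable function $|t|^{-1/2}$ when $d$ is even. In polar coordinates $\eta_j$ is the product of $\nu_j$ and $r^{\lambda}dr$, so (8) reduces to

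$$\int Y\,d\nu_2=(-i)^k\int Y\,d\nu_1.$$

Thus $\nu_1-\nu_2$ annihilates $\mathcal H_k$ when $4$ divides $k$. Being even, it also annihilates $\mathcal H_k$ for odd $k$. It is a nonzero null measure supported in $\mathcal S_1\cup\mathcal S_2$, and Proposition 1 applies. ■

On $\mathbb S^2$ this set consists of two perpendicular great circles, and on $\mathbb S^3$ of two linked great circles. We can now settle the question for smooth sets.

**Theorem 5** *Let $m$ be an integer with $0\le m\le d$. Let $\mathcal F_m$ be the family of compact subsets of $\mathbb S^d$ that are covered by countably many embedded $m$-dimensional $C^1$ submanifolds. The following statements are equivalent.*

*(i) Every strictly positive definite Schoenberg kernel is universal on every member of $\mathcal F_m$.*

*(ii) Every strictly positive definite Schoenberg kernel is boundedly universal on every member of $\mathcal F_m$.*

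*(iii) $d\ge2m+2$.*

**Proof** Condition (iii) means that $m<\lambda$. A strictly positive definite kernel has infinite $\Lambda_0$ and $\Lambda_1$, so (iii) implies (ii) by Propositions 3 and 1. Statement (ii) implies (i). If (iii) fails, then $m\ge\lfloor d/2\rfloor$, and the set in Proposition 4 lies in the union of two great spheres of dimension $m$. The kernel of that proposition is strictly positive definite by the theorem of Chen et al. (2003), so (i) fails. ■

Proposition 3 does not require the null measure to be supported in $\mathcal M$. This has a consequence for the identification of probability distributions.

**Corollary 6** *Let $K$ be a strictly positive definite Schoenberg kernel. Let $\mu$ be a probability measure concentrated on a countable union $E$ of embedded $C^1$ submanifolds of dimension less than $\lambda$. Then the function $\int K(\cdot,y)\,d\mu(y)$ determines $\mu$ among all probability measures on $\mathbb S^d$.*

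**Proof** If $\mu'$ gives the same function, then $\mu-\mu'$ is null. By Proposition 3, the two measures agree on the Borel subsets of $E$. In particular $\mu'(E)=1$, and so $\mu'=\mu$. ■

## 4. Universality on Sets of Small Hausdorff Dimension

We first show that smoothness cannot be dropped from Theorem 5. In the next result the degrees may alternate in parity, in which case $K$ is strictly positive definite.

**Proposition 7** *Suppose that $\Lambda=\{k_1<k_2<\cdots\}$, where $k_1\ge2$ and $\log k_{n+1}/\log k_n\to\infty$. Then $K$ fails to be universal on some compact set of Hausdorff dimension zero.*

**Proof** The function $\Omega$ changes sign. By (4), there are therefore numbers $0<\theta_n\le C/k_n$ with $P_{k_n}(\cos\theta_n)=0$. For $x\in\mathbb S^d$, consider the uniform probability measure on $\{y:D(x,y)=\theta_n\}$. By Carathéodory's theorem, there is a probability measure $\eta_{n,x}$, supported on at most $(k_n+1)^{d+1}$ points of this set, which gives the same integral to every polynomial of degree at most $k_n$.

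Let $\mu_0$ be a unit point mass and set $\mu_n:=\sum_x\mu_{n-1}(\{x\})\,\eta_{n,x}$. The mean value formula gives

$$\int Y\,d\mu_n=P_k(\cos\theta_n)\int Y\,d\mu_{n-1},\qquad Y\in\mathcal H_k,\quad k\le k_n.$$

By induction, $\mu_n$ annihilates $\mathcal H_{k_1},\dots,\mathcal H_{k_n}$. Any weak limit point $\nu$ of the $\mu_n$ is thus a null probability measure.

The support of $\nu$ lies within distance $\sum_{i>n}\theta_i\le C/k_{n+1}$ of the support of $\mu_n$. The latter has at most $\prod_{i\le n}(k_i+1)^{d+1}\le k_n^C$ points. Since $k_n^Ck_{n+1}^{-s}\to0$ for every $s>0$, the support of $\nu$ has dimension zero. Proposition 1 completes the proof. ■

To obtain positive results we examine a null measure near a typical point. Given $\nu$ and $x$, write $h(r):=|\nu|(B(x,r))$. We call $x$ a *positive point* of $\nu$ if $h(r)>0$ for all $r>0$ and $\nu(B(x,r))/h(r)\to1$ as $r\to0$.

**Lemma 8** *Let $s>0$. Suppose that $h(r)=O(r^s)$ at every positive point of every null measure of parity $0$ or $1$. Then all null measures vanish on every Borel set of dimension less than $s$, and $K$ is boundedly universal on every compact set of dimension less than $s$.*

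**Proof** Let $\nu$ be a null measure of parity $0$ or $1$. By the differentiation theorem for Radon measures (Mattila, 1995, Corollary 2.14), $|\nu|$-almost every point is a positive point of $\nu$ or of $-\nu$. Hence $|\nu|$ is concentrated on the union of the sets

$$A_n:=\{x:|\nu|(B(x,r))\le nr^s\text{ for all }r>0\},\qquad n\in\mathbb N.$$

If $\dim E<s$, we can cover $E\cap A_n$ by balls centered in $A_n$ whose radii have an arbitrarily small sum of $s$-th powers. So $|\nu|(E\cap A_n)=0$ for every $n$. The last assertion follows from Proposition 1. ■

The proof of the next theorem uses the blow-up method of tangent measures (Mattila, 1995, Chapter 14).

**Theorem 9** *Suppose that $\Lambda_0$ and $\Lambda_1$ are infinite and that in each of them the ratio of consecutive elements tends to one. Then $K$ is boundedly universal on every compact set of Hausdorff dimension less than $(d-1)/2$.*

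**Proof** Fix $0<s<\lambda$, a null measure $\nu$ of parity $p$ and a positive point $x$. By Lemma 8, it suffices to show that $h(r)/r^s$ is bounded.

Assume that it is not. This function is upper semicontinuous on $(0,\infty)$ and tends to zero at infinity, so it attains its maximum over $[1/n,\infty)$ at some $r_n$. These maxima tend to infinity, which forces $r_n\to0$. Moreover,

$$h(Tr_n)\le T^sh(r_n),\qquad T\ge1. \tag{9}$$

Let $\tau_n$ be the image of $|\nu|/h(r_n)$ under the map $y\mapsto D(x,y)/r_n$. Then $\tau_n([0,1])=1$, and $\tau_n([0,T])\le T^s$ for $T\ge1$. Along a subsequence, the $\tau_n$ converge vaguely to a positive measure $\tau$ on $[0,\infty)$ with $\tau([0,1])\ge1$ and $\tau([0,T))\le T^s$ for $T\ge1$.

Fix $t>0$. The hypothesis provides $k_n\in\Lambda_p$ with $k_nr_n\to t$. By (2),

$$\frac1{h(r_n)}\int W_{k_n}(D(x,y))\,d\nu(y)=0.$$

By (3) and (9), the complement of $B(x,Tr_n)$ contributes at most $Ct^{-\lambda}T^{s-\lambda}$ for large $n$. On the ball itself we may replace $\nu$ by $|\nu|$ with an error that tends to zero, by (9) and the positivity of $x$. Also, $W_{k_n}(r_nu)\to\Omega(tu)$ uniformly for bounded $u$, by (4). Letting $n\to\infty$ and then $T\to\infty$, we obtain

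$$\int\Omega(tu)\,d\tau(u)=0,\qquad t>0.$$

Since $\int|\Omega(tu)|\,d\tau(u)\le C(1+t^{-s})$, we may integrate this identity against $w(t)\,dt$. By (6) the result is $\int e^{-u^2/2}\,d\tau(u)=0$, which is impossible for a nonzero positive measure. ■

Theorem 9 applies, for example, when the spectrum consists of the perfect squares. It also applies to the kernel of Proposition 4. Hence the bound $(d-1)/2$ is best possible for odd $d$, even for ordinary universality, and for even $d$ it cannot be raised above $d/2$.

We now turn to arbitrary spectra. We call the intervals $[2^j,2^{j+1})$, $j\in\mathbb Z_+$, *octaves*. Let $N_p(n)$ be the number of octaves with $j<n$ that meet $\Lambda_p$, and define

$$\delta(K):=\min_{p\in\{0,1\}}\ \liminf_{n\to\infty}\frac{N_p(n)}n.$$

**Proposition 10** *There is a constant $c_d>0$ such that every Schoenberg kernel is boundedly universal on every compact set of dimension less than $c_d\,\delta(K)$.*

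**Proof** Let $x$ be a positive point of a null measure $\nu$ of parity $p$. For $j\in\mathbb Z$ set

$$h_j:=h(2^{-j}),\qquad V_j:=\sum_{l\in\mathbb Z_+}2^{-\lambda l}h_{j-l}.$$

Then

$$V_{j+1}=h_{j+1}+2^{-\lambda}V_j,\qquad V_j-V_{j+1}=\sum_{l\in\mathbb Z_+}2^{-\lambda l}(h_{j-l}-h_{j-l+1})\ge0. \tag{10}$$

Suppose that the $j$-th octave contains some $k\in\Lambda_p$. By (5), we have $1/2\le W_k(D(x,y))\le1$ on $B(x,2^{-j-1})$. Since $x$ is positive, this ball contributes at least $h_{j+1}/4$ to the integral in (2) once $j$ is large. On the annulus $B(x,2^{l-j})\setminus B(x,2^{l-j-1})$, estimate (3) bounds the integrand by $C2^{-\lambda l}$. The whole integral is zero, so

$$h_{j+1}\le A(V_j-V_{j+1})$$

for a constant $A$ depending only on $d$. Combining this with the first identity in (10), we get

$$V_{j+1}\le\frac{A+2^{-\lambda}}{A+1}\,V_j=:2^{-c_d}V_j.$$

For all other $j$ we still have $V_{j+1}\le V_j$. Hence $h_n\le V_n=O(2^{-c_dN_p(n)})$, and so $h(r)=O(r^s)$ for every $s<c_d\,\delta(K)$. Now apply Lemma 8. ■

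For the converse we concentrate a measure during each run of empty octaves and spread it during each run of occupied ones. The construction is modeled on Riesz products (Zygmund, 1959). It uses the theorem of Bondarenko et al. (2013) that, for every $n\in\mathbb N$, there is a set of at most $Cn^d$ points of $\mathbb S^d$ over which the average of each polynomial of degree at most $n$ equals its integral against $\omega$. Here $C$ depends only on $d$, and such a set is called an *$n$-design*.

**Proposition 11** *There is a constant $C_d$ such that every Schoenberg kernel which is not universal on $\mathbb S^d$ has a nonzero null measure concentrated on a Borel set of dimension at most $C_d\,\delta(K)$.*

**Proof** Let $p$ attain the minimum in the definition of $\delta:=\delta(K)$. If $\Lambda_p$ is finite, linear algebra gives a nonzero finitely supported null measure of parity $p$. If $\Lambda_p$ meets all but finitely many octaves, then $\delta=1$, and any nonzero null measure will do provided that $C_d\ge d$.

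In the remaining case, the maximal runs of octaves missed by $\Lambda_p$ form an infinite sequence of intervals $[u_i,v_i)$, where $v_i\ge2u_i$ and $u_{i+1}\ge2v_i$. Set $\ell_i:=\lceil v_i/(2d)\rceil$ and define the Jackson polynomial $F_i$ by

$$F_i(\cos\theta):=\kappa_i\left(\frac{\sin(\ell_i\theta/2)}{\ell_i\sin(\theta/2)}\right)^{4d},$$

where $\kappa_i$ is chosen so that $\int F_i((x,y))\,d\omega(y)=1$. Both $F_i$ and $\sqrt{F_i}$ are polynomials of degree less than $v_i$ on $[-1,1]$. The fraction is at most $\min\{1,\pi/(\ell_i\theta)\}$ in absolute value, and it is at least $2/\pi$ for $\theta\le1/\ell_i$. Therefore $\kappa_i\le C\ell_i^d$, and

$$\int\sqrt{F_i((x,y))}\,d\omega(y)\le Cv_i^{-d/2},\qquad\int D(x,y)^2F_i((x,y))\,d\omega(y)\le Cv_i^{-2}, \tag{11}$$

with $C$ depending only on $d$.

Put $\widehat F_i(k):=\int F_i((x,y))P_k((x,y))\,d\omega(y)$. This number is zero for $k\ge v_i$, and by (5) and (11) it lies between $1-Ck^2/v_i^2$ and $1$. Fix $k_0\notin\Lambda$ of parity $p$ and a nonzero $Y_0\in\mathcal H_{k_0}$. After discarding finitely many runs, we may assume that $u_1>k_0$ and $\prod_i\widehat F_i(k_0)>0$.

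Let $X_i$ be a $2u_i$-design with $|X_i|\le Cu_i^d$. Consider the Markov chain $\xi_i\in X_i$ with transition probabilities

$$q_i(x,y):=\frac{F_i((x,y))}{|X_{i+1}|},\qquad x\in X_i,\quad y\in X_{i+1}.$$

They sum to one by the design property. The same property and the mean value formula give

$$\mathbb E\,[\,Y(\xi_{i+1})\mid\xi_i\,]=\widehat F_i(k)Y(\xi_i),\qquad Y\in\mathcal H_k,\quad k<u_{i+1}. \tag{12}$$

Since $D(x,y)^2$ is comparable to the polynomial $1-(x,y)$, the design property and (11) also give $\mathbb E\,D(\xi_i,\xi_{i+1})^2\le Cv_i^{-2}$. Thus the chain converges almost surely to a point $\xi$, and

$$\mathbb E\,D(\xi_n,\xi)\le C/v_n. \tag{13}$$

Let $\rho_x$ be the law of $\xi$ when $\xi_1=x$, and define

$$\nu:=\frac1{|X_1|}\sum_{x\in X_1}Y_0(x)\rho_x.$$

If $Y\in\mathcal H_k$ and $k<u_1$, then (12) yields

$$\int Y\,d\nu=\prod_i\widehat F_i(k)\int YY_0\,d\omega.$$

This is nonzero for $Y=Y_0$ and zero for $k\ne k_0$. Every $k\in\Lambda_p$ with $k\ge u_1$ satisfies $v_i\le k<u_{i+1}$ for some $i$. For such $k$, (12) gives $\mathbb E\,Y(\xi_n)=0$ for all $n>i$, and so $\int Y\,d\nu=0$. It follows that the part of $\nu$ of parity $p$ is a nonzero null measure. If $\nu$ is concentrated on $E$, this part is concentrated on $E\cup(-E)$. It remains to show that each $\rho_x$ is concentrated on a set of the required dimension.

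By the design property, (11) and the inequality $u_{i+1}/v_i\ge2$, there is a constant $b$, depending only on $d$, such that

$$\sum_{y\in X_{i+1}}\sqrt{q_i(x,y)}=|X_{i+1}|^{1/2}\int\sqrt{F_i((x,y))}\,d\omega(y)\le\Big(\frac{u_{i+1}}{v_i}\Big)^b.$$

Every octave between $v_i$ and $u_{i+1}$ meets $\Lambda_p$. For a fixed starting point, subadditivity of the square root therefore gives

$$\sum_{y\in X_n}\sqrt{\mathbb P(\xi_n=y)}\le\prod_{i<n}\Big(\frac{u_{i+1}}{v_i}\Big)^b\le2^{\,bN_p(\log_2v_n)}. \tag{14}$$

The quotient $N_p(j)/j$ does not increase across an empty octave and does not decrease across an occupied one. Its lower limit along $j=\log_2v_n$ is thus $\delta$. Given $0<\varepsilon<1$, the right side of (14) is consequently at most $v_n^{b\delta+\varepsilon}$ for all $n$ in an infinite set $I$.

For $n\in I$, let $T_n$ consist of the points $y$ with $\mathbb P(\xi_n=y)\ge v_n^{-2b\delta-4\varepsilon}$. Then $|T_n|\le v_n^{2b\delta+4\varepsilon}$, and (14) and (13) imply

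$$\mathbb P(\xi_n\notin T_n)\le v_n^{-\varepsilon},\qquad\mathbb P\big(D(\xi_n,\xi)>v_n^{\varepsilon-1}\big)\le Cv_n^{-\varepsilon}.$$

By the Borel–Cantelli lemma, $\xi$ almost surely lies within distance $v_n^{\varepsilon-1}$ of $T_n$ for all large $n\in I$. The points with this property form a Borel set of dimension at most $(2b\delta+4\varepsilon)/(1-\varepsilon)$. Intersecting these sets along a sequence $\varepsilon\to0$, we find that $\rho_x$ is concentrated on a set of dimension at most $2b\delta$. We may take $C_d:=\max\{d,2b\}$. ■

Let $s(K)$ be the infimum of the dimensions of the compact sets on which $K$ is not boundedly universal. The last two propositions determine its order of magnitude.

**Theorem 12** *If a Schoenberg kernel $K$ is not universal on $\mathbb S^d$, then*

$$c_d\,\delta(K)\le s(K)\le C_d\,\delta(K).$$

*Moreover, a Schoenberg kernel is boundedly universal on every compact set of Hausdorff dimension zero if and only if $\delta(K)>0$.*

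**Proof** Proposition 10 gives the lower bound and the sufficiency of $\delta(K)>0$. Let $\nu$ be the measure of Proposition 11. By inner regularity, there is a compact set $\mathcal Z$ with $\dim\mathcal Z\le C_d\,\delta(K)$ which carries more than half of $|\nu|$. By Proposition 1, $K$ is not boundedly universal on $\mathcal Z$. This proves the upper bound. It also proves necessity, since a kernel with $\delta(K)=0$ is not universal on $\mathbb S^d$. ■

For example, let $q\ge2$ be an integer. If the spectrum consists of the numbers $q^n$ and $q^n+1$, $n\in\mathbb N$, then $s(K)$ is comparable to $1/\log q$. If it consists of the numbers $2^{n^2}$ and $2^{n^2}+1$, then $s(K)=0$, although the kernel is boundedly universal on every compact $C^1$ submanifold of dimension less than $\lambda$.

## 5. Conclusion

For Schoenberg kernels, the ability to interpolate on all finite sets implies uniform approximation on smooth sets of dimension less than $(d-1)/2$, and this range is exact for every $d\ge2$. On general sets the growth of the spectrum matters. A nonlacunary spectrum gives the same range for Hausdorff dimension, and for an arbitrary spectrum the density of occupied octaves governs bounded universality.

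Two questions are not settled here. First, for even $d$ we have only placed the best bound in Theorem 9 between $(d-1)/2$ and $d/2$. Second, the necessity in Theorem 12 concerns bounded universality. For ordinary universality on all compact sets of dimension zero, Proposition 10 gives a sufficient condition and Proposition 7 shows that strict positive definiteness is not enough, but we do not have a characterization.
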